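\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\Red}{\overline{\mathcal{R}}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Omt}{\tilde{\Omega}}
\newcommand{\Tht}{\tilde{\Theta}}

\title{Minimax Regret under Logarithmic Loss without Side Information:\\ The Exponent Depends on the Lipschitz Constant}
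\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential probability assignment against $L$-Lipschitz functions of the past outcomes. These classes have sequential entropy $\Theta(\gamma^{-p})$, so a theorem of Bilodeau, Foster and Roy bounds their minimax regret by $O(n^{p/(p+1)})$. That rate is optimal when the adversary chooses the contexts freely. We determine how far it can be improved when the context is the past. Up to logarithmic factors, the minimax regret is $n^{r}$ with $r=\max\{\frac{p}{p+2},\frac{p-1}{p},\theta_L\}$, where $\theta_L$ solves an explicit renewal equation. The exponent depends on the Lipschitz constant: as $L$ grows it takes every value from the square-loss exponent up to, but excluding, $\frac{p}{p+1}$. The main step is a rearrangement inequality which identifies the cheapest place for a Lipschitz expert to predict with certainty.
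\end{abstract}

\section{Introduction}

Sequential probability assignment is the prediction problem behind universal data compression \citep{shtarkov87,merhav98}. In each round $t=1,\dots,n$ a player sees a context $x_t$ and announces a probability $\hat p_t$ that the next bit is one. The bit $y_t$ is then revealed, and the player pays
\[
\ell(\hat p_t,y_t)=-y_t\log\hat p_t-(1-y_t)\log(1-\hat p_t).
\]
The \emph{regret} against a class $\F$ of experts is $\sum_t\ell(\hat p_t,y_t)-\inf_{f\in\F}\sum_t\ell(f(x_t),y_t)$.

\paragraph{Minimax Regret.}
Let $\Reg(\F)$ be the smallest regret that a player can guarantee. \citet[Theorem~1]{bfr20} bound it by the sequential entropy $\Ent_\infty$ of the class:
\begin{equation}\label{eq:bfr}
\Reg(\F)\le\inf_{\gamma>0}\{4n\gamma+4\,\Ent_\infty(\F,\gamma,n)\}.
\end{equation}
Entropy $O(\gamma^{-p})$ therefore gives regret $O(n^{p/(p+1)})$. They show that Lipschitz experts on $[0,1]^p$ attain this rate, even on well-specified data. For square loss the same entropy gives the smaller exponent $\max\{\frac{p}{p+2},\frac{p-1}{p}\}$ \citep{rs14}.

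The bound \eqref{eq:bfr} covers two kinds of context: covariates picked by the adversary, and the sequence of past outcomes. The second is the classical setting of universal coding. The matching lower bound is proved for the first. It spreads the covariates uniformly over the cube while keeping every prediction close to zero. If the contexts are made of past outcomes, these two demands conflict, because a source that is nearly deterministic produces few different pasts. This leads to our question: \emph{How much better than $n^{p/(p+1)}$ can one do against Lipschitz experts when the context is the past?}

\subsection{Overview of Results}

Let $\F_L$ be the class of experts whose predictions differ by at most $L2^{-k/p}$ on any two pasts that share their last $k$ outcomes. For every $L>0$ this class has entropy $\Theta(\gamma^{-p})$, and with free contexts its regret is $\Theta(n^{p/(p+1)})$. When the context is the past, we prove that
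\[
\Reg(\F_L)=\Tht\Big(n^{\max\{\frac{p}{p+2},\,\frac{p-1}{p},\,\theta_L\}}\Big).
\]
Here $L\mapsto\theta_L$ is an explicit increasing bijection from $(0,\infty)$ onto $(0,\frac{p}{p+1})$. So \eqref{eq:bfr} is loose by a power of $n$ for each $L$, yet no smaller exponent is valid for all $L$. In most nonparametric problems the radius of a smoothness ball affects only the constant in the minimax rate. Here it changes the exponent. We obtain the analogous formula for well-specified data. We also show that the dependence on $L$ persists for Lipschitz functions on $[0,1]^p$ when the covariates are moving averages of the outcomes.

The mechanism is the following. Regret above the square-loss rate comes from contexts where an expert is almost certain. A Lipschitz expert that is certain somewhere is biased on a neighbourhood whose size is set by $L$. This bias lowers the R\'enyi entropy rate of the source by a constant, and so removes a polynomial fraction of the useful contexts of length about $\log n$. To find the exponent we have to minimize this loss over the whole Lipschitz ball. The minimizer turns out to be a renewal process.

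\subsection{Related Work}

Entropy bounds for log loss go back to \citet{opper99} and \citet{cbl99}, and were put in sequential form by \citet{rs15}. The constants in \eqref{eq:bfr} were sharpened by \citet{wu22}, for global covers, and by \citet{liu24}, who also express the minimax regret as a contextual Shtarkov sum. \citet{jia25} replace $\Ent_\infty$ by a square-root entropy. With free contexts, their bounds match up to logarithms when this entropy has exponent at most two. Their upper bound also holds without side information. They observe that it is then loose for the class of all renewal processes, whose regret is $\Theta(\sqrt n)$ \citep{csiszar96}. None of these entropy bounds gives an exponent below $\frac{p}{p+1}$ for $\F_L$.

The closest work on sources with fading memory is that of \citet{wu18}. They constrain the \emph{ratios} of transition probabilities at pasts with a long common suffix. For exponential decay they prove, in our notation, a lower bound with exponent $\frac{p}{p+2}$, a worst-case upper bound with exponent $\frac{p}{p+1}$, and a sharper upper bound in expectation. They find that the sources which matter have transition probabilities away from zero and one. The Lipschitz condition constrains \emph{differences}, and for large $L$ we find the opposite. Other models with infinite memory are treated by \citet{han24} and \citet{aggarwal26}.

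Several of our tools have earlier sources. \citet{guibas81} showed that, among words of a given length, a constant word is avoided by the most strings; \citet{bunimovich11} study the corresponding question for holes in dynamical systems. Lemma~\ref{lem:extremal} is a version for soft constraints and R\'enyi entropy, and its proof adapts the compression method of extremal set theory. Without its maximum, the equation for $\theta_L$ has the form of the equation for the quantization dimension of a self-similar measure \citep{graf00}. Counting words by a stopping rule is standard in that theory and in variable-to-fixed coding \citep{tunstall67}. The terms $\frac{p}{p+2}$ and $\frac{p-1}{p}$ come from familiar arguments, which we include for completeness.

\subsection{Organization}

Section~\ref{sec:main} states the results, gives examples, and compares with entropy bounds. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:discussion} lists what remains open. The three propositions of Section~\ref{sec:main} are proved in the appendices.

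\section{Preliminaries}

\paragraph{Contexts.}
Let $\X=\{0,1\}^{\mathbb N}$. Unless stated otherwise, the context in round $t$ is
\[
x_t=(y_{t-1},y_{t-2},\dots,y_1,0,0,\dots).
\]
Contexts and their prefixes are written with the most recent symbol first. For $x\in\X$, let $x(i)$ be its $i$th symbol and $x|_k$ its prefix of length $k$. For a word $u$ of length $|u|$, the cylinder $[u]$ is the set of contexts with prefix $u$. Let $\cp(x,x')$ be the length of the longest common prefix of $x$ and $x'$.

\paragraph{Experts and Sources.}
Fix a real $p>0$ and put $\lambda=2^{-1/p}$. For $L>0$ define
\[
\F_L=\big\{f:\X\to[0,1]\ :\ |f(x)-f(x')|\le L\lambda^{\cp(x,x')}\text{ for all }x,x'\big\},
\qquad \eps_k=\min\{1,L\lambda^k\}.
\]
Write $f(1\mid x)=f(x)$ and $f(0\mid x)=1-f(x)$. An expert defines a source $P_f(y)=\prod_{t\le n}f(y_t\mid x_t)$. For $|u|=k$, the probability that this source moves from context $x$ to context $ux$ in $k$ rounds is
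\[
P_f(u\mid x)=\prod_{i=1}^kf(u_i\mid u_{i+1}\cdots u_kx).
\]
The minimax regret is given by the formula of \citet{shtarkov87}, and its well-specified counterpart is the minimax redundancy:
\[
\Reg(\F)=\log\sum_{y\in\{0,1\}^n}\sup_{f\in\F}P_f(y),\qquad
\Red(\F)=\inf_Q\sup_{f\in\F}\KL(P_f\,\|\,Q).
\]
We use three standard facts. First, $\Red\le\Reg$. Second, $\Red(\F)$ is at least the mutual information between $f$ and $y$ under any prior on $\F$. Third, for a union of $N$ classes, either quantity is at most $\log N$ plus its largest value over those classes.

\paragraph{Sequential Entropy.}
A tree $v$ assigns a value $v_t(y_{1:t-1})\in[0,1]$ to each history. Let $d$ be any nonnegative function on $[0,1]^2$. Following \citet{rst15}, a set $V$ of trees is a $d$-cover of $\F$ at scale $\gamma$ if for each $f\in\F$ and $y\in\{0,1\}^n$ some $v\in V$ satisfies $d(f(x_t),v_t(y_{1:t-1}))\le\gamma$ for all $t\le n$. Let $\Ent_d(\F,\gamma,n)$ be the logarithm of the least size of such a cover. The choice $d(a,b)=|a-b|$ gives $\Ent_\infty$.

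\paragraph{Asymptotic Notation.}
Implied constants may depend on $p$ and $L$, and $n$ is always large enough in terms of these. The symbols $\Ot$, $\Omt$ and $\Tht$ hide factors $(\log n)^{\pm C}$, where $C$ may also depend on $p$ and $L$.

\section{Minimax Regret Bounds}\label{sec:main}

Consider a renewal source that extends a run of $k$ ones with probability $q_k$. A run has length exactly $k$ with probability $q_0\cdots q_{k-1}(1-q_k)$. For $\theta\in(0,1]$ let
\begin{equation}\label{eq:Phi}
a_k(q)=\lambda^{k+1}q_0\cdots q_{k-1}(1-q_k),\qquad
\Phi_L(\theta)=\max_{q\,:\ 0\le q_k\le\eps_k\ \forall k}\ \sum_{k\ge0}a_k(q)^\theta .
\end{equation}
Define $\theta_L$ as the solution of $\Phi_L(\theta)=1$, which exists and is unique by Proposition~\ref{prop:theta} below. Set
\[
\bar r_L=\max\Big\{\frac{p}{p+2},\ \theta_L\Big\},\qquad
r_L=\max\Big\{\frac{p}{p+2},\ \frac{p-1}{p},\ \theta_L\Big\}.
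\]

\begin{theorem}\label{thm:upper}
For all $p,L>0$, we have $\Reg(\F_L)\le\Ot(n^{r_L})$ and $\Red(\F_L)\le\Ot(n^{\bar r_L})$.
\end{theorem}

Neither exponent can be lowered, for any value of the parameters.

\begin{theorem}\label{thm:lower}
For all $p,L>0$, we have $\Reg(\F_L)\ge\Omt(n^{r_L})$ and $\Red(\F_L)\ge\Omt(n^{\bar r_L})$.
\end{theorem}

The next statement, proved in Appendix~\ref{app:theta}, describes how the exponent moves with $L$.

\begin{proposition}\label{prop:theta}
Fix $p>0$.
\begin{enumerate}
\item[(i)] For each $L>0$ the equation $\Phi_L(\theta)=1$ has a unique solution, and $0<\theta_L<\frac{p}{p+1}$.
\item[(ii)] As $L\to\infty$, $\frac{p}{p+1}-\theta_L=\Theta(L^{-p})$, with constants depending only on $p$.
\item[(iii)] The map $L\mapsto\theta_L$ is a continuous, strictly increasing bijection from $(0,\infty)$ onto $(0,\frac{p}{p+1})$.
\end{enumerate}
\end{proposition}

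\begin{corollary}
There is an $L>0$ with $\Reg(\F_L)=\Tht(n^r)$ if and only if
$\max\{\frac{p}{p+2},\frac{p-1}{p}\}\le r<\frac{p}{p+1}$.
\end{corollary}

Two further consequences can be read off the formulas.
\begin{itemize}
\item There is a critical Lipschitz constant. Below it, log loss has the same exponent as square loss. Above it, every increase in $L$ multiplies the regret by a power of $n$.
\item With free covariates, well-specified data are as hard as adversarial data for Lipschitz experts \citep{bfr20}. When the context is the past, the two exponents agree if and only if $p\le2$ or $\theta_L\ge\frac{p-1}{p}$. For $p>2$ they differ at small $L$ and agree at large $L$.
\end{itemize}

\subsection{Further Examples}

\begin{example}[Explicit Exponents]
If $L\le1/3$, every constraint in \eqref{eq:Phi} is active at $\theta=\theta_L$ (Lemma~\ref{lem:recursion}). Then $\theta_L$ is the root of
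\[
\sum_{k\ge0}\Big(L^k\lambda^{1+k(k+1)/2}(1-L\lambda^k)\Big)^\theta=1 .
\]
For larger $L$ it can be computed from the recursion \eqref{eq:bellman}. For $p=1$, where \eqref{eq:bfr} gives the exponent $1/2$, numerical evaluation gives the values below. The decimals are rounded and are not used in any proof.
\[
\begin{array}{c|ccccc}
L&1/64&1/8&1/4&1/2&1\\\hline
r_L&1/3&0.42&0.46&0.48&0.49
\end{array}
\]
\end{example}

\begin{example}[Lipschitz Functions of Moving Averages]
Let $p$ be a positive integer, and map a past to the cube $[0,1]^p$ by
\[
z_i(x)=\sum_{j\ge1}2^{-j}\,x\big(i+(j-1)p\big),\qquad i=1,\dots,p .
\]
For $p=1$ this is the exponential moving average $z(x_{t+1})=\frac12(z(x_t)+y_t)$. Let $\G_L$ consist of the experts $g\circ z$, where $g:[0,1]^p\to[0,1]$ is $L$-Lipschitz for $\ell_\infty$. Thus $\G_1$ is the class in Theorem~2 of \citet{bfr20}, with covariates computed from the outcomes.
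\end{example}

\begin{proposition}\label{prop:cube}
For every $L>0$, $\Reg(\G_L)\le\Ot(n^{r_{2\lambda L}})$, and this exponent is less than $\frac{p}{p+1}$. If $m\ge3$ is an integer and $L\ge2^m$, then $\Red(\G_L)\ge\Omt\big(n^{\frac{m-2}{m-1}\cdot\frac{p}{p+1}}\big)$.
\end{proposition}

So on the cube as well, the rate $n^{p/(p+1)}$ is never attained, and its exponent is approached as $L\to\infty$. The proof is in Appendix~\ref{app:cube}.

\subsection{Comparing to Previous Regret Bounds}

Covering numbers do not detect the dependence on $L$. We prove the following in Appendix~\ref{app:entropy}.

\begin{proposition}\label{prop:entropy}
Let $p,L>0$.
\begin{enumerate}
\item[(i)] There is a constant $C$ such that $\Ent_\infty(\F_L,\gamma,n)=\Theta(\gamma^{-p})$ for all small $\gamma$ and all $n\ge C\gamma^{-p}$.
\item[(ii)] If the adversary may choose any $x_t\in\X$, the minimax regret of $\F_L$ is $\Theta(n^{p/(p+1)})$.
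\item[(iii)] If $j$ is an integer and $L\le L'\le L\lambda^{-j}$, then for every $d$, $\gamma$ and $n$,
\[
\Ent_d(\F_L,\gamma,n)\le\Ent_d(\F_{L'},\gamma,n)\le2^j\,\Ent_d(\F_L,\gamma,n).
\]
\end{enumerate}
\end{proposition}

\citet{bfr20} asked whether a sequential entropy adapted to log loss could give matching bounds for all classes. Part (iii) holds for the square-root distance of \citet{jia25} and for every other distance on predictions, including distances that vary with $n$.

\begin{corollary}
When the context is the past, there are two Lipschitz balls whose minimax regrets differ by a power of $n$, while their entropies $\Ent_d(\cdot,\gamma,n)$ agree within a factor of two for all $d$, $\gamma$ and $n$.
\end{corollary}

It suffices to take $\F_L$ and $\F_{L/\lambda}$ with $L$ above the critical value. The corollary makes no claim about free contexts.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

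There are four steps. We first describe the maximizer in \eqref{eq:Phi}. We then show that the renewal problem bounds the R\'enyi sums of every expert that is certain somewhere. This yields a context tree with $\Ot(n^{\theta_L})$ leaves, on which we discretize the experts that come close to zero or one. The remaining experts are handled by chaining. Throughout this section and the next, $\theta=\theta_L$.

\subsection{The Renewal Recursion}

For $e\in(0,1]$ and $A,B>0$, let
\[
\Psi(e;A,B)=\max_{0\le q\le e}\big\{q^\theta A+(1-q)^\theta B\big\}.
\]
This function is nondecreasing in each argument and homogeneous of degree one in $(A,B)$. The objective is strictly concave in $q$. With $\beta=1/(1-\theta)$, its unique maximizer and the envelope theorem give
\begin{equation}\label{eq:maximizer}
q(e;A,B)=\min\Big\{e,\frac{A^\beta}{A^\beta+B^\beta}\Big\},\qquad
\frac{\partial\Psi}{\partial A}=q(e;A,B)^\theta .
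\end{equation}
Put $v_k=\Phi_{L\lambda^k}(\theta)$. Separating the first coordinate of $q$ in \eqref{eq:Phi} shows that
\begin{equation}\label{eq:bellman}
v_k=\lambda^\theta\,\Psi(\eps_k;v_{k+1},1)\qquad(k\ge0).
\end{equation}

\begin{lemma}\label{lem:recursion}
Let $q^*_k=q(\eps_k;v_{k+1},1)$, $a_k=a_k(q^*)$ and $\rho_m=\lambda^mq^*_0\cdots q^*_{m-1}$. Then for all $k,m\ge0$,
\[
\lambda^\theta\le v_k\le v_0=1,\qquad
\min\{\eps_k,\tfrac13\}\le q_k^*\le\min\{\eps_k,\tfrac12\},\qquad
1-\rho_m^\theta\le\sum_{i<m}a_i^\theta\le1 .
\]
\end{lemma}
\begin{proof}
The choice $q=0$ gives $v_k\ge\lambda^\theta$. Since $\Phi_L$ is nondecreasing in $L$, we have $v_k\le v_0=1$. By Proposition~\ref{prop:theta}(i), $\theta\beta<p$, so $\frac12<\lambda^{\theta\beta}\le v_{k+1}^\beta\le1$. The bounds on $q_k^*$ now follow from \eqref{eq:maximizer}. Applying \eqref{eq:bellman} $m$ times gives $1=\sum_{i<m}a_i^\theta+\rho_m^\theta v_m$.
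\end{proof}

\subsection{The Cheapest Place to Be Certain}

Suppose that $f\in\F_L$ and $f(a^*\mid x^*)=0$. Then $f(a^*\mid x)\le\eps_{\cp(x,x^*)}$ for all $x$. The constraints in \eqref{eq:Phi} are the case $a^*=1$, $x^*=1^\infty$. The next lemma shows that the resulting bound holds for every pair $(a^*,x^*)$.

\begin{lemma}\label{lem:extremal}
Suppose that $f\in\F_L$ takes the value $0$ or $1$ at some point. Then for all $x\in\X$ and $k\ge0$,
\[
\sum_{|u|=k}P_f(u\mid x)^\theta\le\lambda^{-\theta(k+1)} .
\]
\end{lemma}

We need one property of $\Psi$. Let $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. A function $G$ is \emph{supermodular} if $G(e)+G(e')\le G(e\wedge e')+G(e\vee e')$ for all $e,e'$.

\begin{lemma}\label{lem:super}
Fix $B_1,\dots,B_s>0$. For $e\in(0,1]^s$ let $G_{s+1}=1$ and $G_i=\Psi(e_i;G_{i+1},B_i)$. Then $G_1$ is a nondecreasing supermodular function of $e$.
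\end{lemma}
\begin{proof}
Monotonicity is clear. Assume that $G_{i+1}$ is supermodular, and take $e,e'$ with, say, $e_i\le e_i'$. Let $A,A',A^-,A^+$ be the values of $G_{i+1}$ at $e,e',e\wedge e',e\vee e'$. By \eqref{eq:maximizer},
\[
G_i(e)-G_i(e\wedge e')=\int_{A^-}^{A}q(e_i;\xi,B_i)^\theta\,d\xi,\qquad
G_i(e\vee e')-G_i(e')=\int_{A'}^{A^+}q(e_i';\xi,B_i)^\theta\,d\xi .
\]
We have $A'\ge A^-$ and $A^+-A'\ge A-A^-\ge0$. Moreover $q(\cdot\,;\cdot\,,B_i)$ is nonnegative and nondecreasing in both arguments. Hence the second integral is at least the first, and $G_i$ is supermodular.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extremal}]
\emph{Step 1: a relaxation.} We allow each round to have its own pattern. A \emph{system} is a list $b=(b^1,\dots,b^k)$ with $b^t\in\{0,1\}^t$. Given $y_{1:t-1}$, let $m_t$ be the largest $m\le t-1$ such that $y_s=b^t_s$ for all $t-m\le s\le t-1$. Let $V(b)$ be the maximum of $\sum_{y\in\{0,1\}^k}P(y)^\theta$ over all choices of conditional probabilities that satisfy the caps
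\[
P(y_t=b^t_t\mid y_{1:t-1})\le\eps_{m_t}\qquad\text{at every node }y_{1:t-1}.
\]
If $f(a^*\mid x^*)=0$, take $b^t_t=a^*$ and $b^t_{t-i}=x^*(i)$. The source $f$, started from any context $x$, satisfies these caps. It therefore suffices to prove $V(b)\le\lambda^{-\theta(k+1)}$ for every system.

The value $V(b)$ is computed by backward induction on the binary tree. Leaves have value $1$. A node with cap $e$ has value $\Psi(e;A,B)$, where $A$ is the value of the child reached by the capped symbol and $B$ is the value of the other child.

\emph{Step 2: the all-ones system.} If every $b^t_s$ equals $1$, then $m_t$ is the length of the current run of ones. The value of a node with $i$ rounds left and current run $m$ is $U_i(m)$, where
\[
U_0(m)=1,\qquad U_i(m)=\Psi\big(\eps_m;U_{i-1}(m+1),U_{i-1}(0)\big).
\]
We claim that $U_i(m)\le\lambda^{-\theta(i+1)}v_m$. For $i=0$ this says $v_m\ge\lambda^\theta$. The induction step follows from $v_0=1$, homogeneity and \eqref{eq:bellman}. So the all-ones system has value $U_k(0)\le\lambda^{-\theta(k+1)}$.

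\emph{Step 3: compression.} Call $(b^t_j)_{t\ge j}$ the $j$th column of $b$. Suppose that all columns after the $j$th consist of ones. We show that replacing column $j$ by ones does not decrease $V$. Doing this for $j=k,k-1,\dots,1$ turns any system into the all-ones system, which completes the proof.

Flipping every entry of column $j$ only relabels the outcome $y_j$. So we may assume that $b^j_j=1$. The replacement then leaves the caps and capped symbols of rounds $1,\dots,j$ unchanged. Since $\Psi$ is monotone, it is enough to show that no node $y_{1:j-1}$ loses value. Fix such a node, and let $\bar e$ be its cap on the symbol $1$.

For $a\in\{0,1\}$, consider the subtree below $(y_{1:j-1},a)$. Its \emph{spine} consists of the nodes $(y_{1:j-1},a,1^{t-1-j})$ for $j<t\le k$. Once some $y_t$ with $t>j$ is zero, no later match extends past position $t$. Hence the child that leaves the spine in round $t$ has value $U_{k-t}(0)$, whatever $a$ and column $j$ may be. The value of the subtree is therefore $G(e^a)$. Here $e^a=(e^a_t)_{t>j}$ lists the caps along the spine, and $G$ is a function as in Lemma~\ref{lem:super} that depends neither on $a$ nor on column $j$.

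If $a\ne b^t_j$, then $e^a_t$ equals $e^+_t:=\eps_{t-1-j}$. If $a=b^t_j$, the match is longer, and $e^a_t$ equals a number $e^-_t\le e^+_t$ determined by $y_{1:j-1}$ and $b^t_{1:j-1}$. Thus $e^0\wedge e^1=e^-$ and $e^0\vee e^1=e^+$. After the replacement, the subtree $a=1$ has caps $e^-$ and the subtree $a=0$ has caps $e^+$.

Let $0\le q\le\bar e$. Put $q'=\min\{q,1-q\}\le\bar e$, $\alpha=(q')^\theta$ and $\alpha'=(1-q')^\theta\ge\alpha$. By Lemma~\ref{lem:super},
\begin{align*}
q^\theta G(e^1)+(1-q)^\theta G(e^0)
&\le\alpha\big(G(e^0)+G(e^1)\big)+(\alpha'-\alpha)\max\{G(e^0),G(e^1)\}\\
&\le\alpha\big(G(e^-)+G(e^+)\big)+(\alpha'-\alpha)\,G(e^+)\\
&=(q')^\theta G(e^-)+(1-q')^\theta G(e^+).
\end{align*}
Maximizing over $q$ gives $\Psi(\bar e;G(e^1),G(e^0))\le\Psi(\bar e;G(e^-),G(e^+))$, as required.
\end{proof}

The bound is stable under small perturbations.

\begin{lemma}\label{lem:stable}
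For $f$ as in Lemma~\ref{lem:extremal}, and all $x\in\X$, $k\ge0$ and $\eta\ge0$,
\[
\sum_{|u|=k}\prod_{i=1}^k\big(f(u_i\mid u_{i+1}\cdots u_kx)+\eta\big)^\theta\le\lambda^{-\theta(k+1)}(1+2\eta^\theta)^k .
\]
\end{lemma}
\begin{proof}
Use $(s+\eta)^\theta\le s^\theta+\eta^\theta$, and expand the product according to the set $I$ of positions that contribute $\eta^\theta$. The other positions form $|I|+1$ intervals, possibly empty, of total length $k-|I|$. Sum over $u_1,u_2,\dots$ in this order. Each position in $I$ contributes $2\eta^\theta$. By Lemma~\ref{lem:extremal}, an interval of length $l$ contributes at most $\lambda^{-\theta(l+1)}$, uniformly in the older symbols. So the term for $I$ is at most $(2\eta^\theta)^{|I|}\lambda^{-\theta(k+1)}$. Now sum over $I$.
\end{proof}

\subsection{Experts Near the Boundary}

Let $K=\lceil p\log_2n\rceil$, so that $n\lambda^K\le1$, and let $\delta=K^{-1/\theta}\le1/K$. Let $\F^{\rm bd}$ be the set of $f\in\F_L$ with $\min_{a,x}f(a\mid x)\le\delta$, and let $\F^{\rm in}=\F_L\setminus\F^{\rm bd}$. The minimum is attained because $\X$ is compact.

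\begin{lemma}\label{lem:boundary}
$\Reg(\F^{\rm bd})\le\Ot(n^\theta)$.
\end{lemma}
\begin{proof}
\emph{Step 1: a coarse envelope.} Let $k_0$ be the least integer with $L\lambda^{k_0}\le\delta$. Then $2^{k_0}=\Ot(1)$ and $1\le k_0\le K$. Partition $\F^{\rm bd}$ according to the numbers $\lfloor f(v0^\infty)/\delta\rfloor$ for $|v|=k_0$. There are $e^{\Ot(1)}$ cells, so it suffices to treat a single cell $\mathcal C$. Its diameter in the supremum norm is at most $3\delta$.

Take a member of $\mathcal C$ and shift it by a constant of size at most $\delta$, to obtain $h\in\F_L$ that takes the value $0$ or $1$. Then $f(a\mid x)\le h(a\mid x)+4\delta$ for all $f\in\mathcal C$. For $|u|=k$ define
\[
w(u)=\sup_{x\in\X}\ \prod_{i=1}^k\min\big\{1,\ h(u_i\mid u_{i+1}\cdots u_kx)+7\delta\big\}.
\]
Replacing $x$ by $x|_{k_0}0^\infty$ changes each value of $h$ by at most $\delta$. Bound the supremum by a sum over these $2^{k_0}$ contexts, and apply Lemma~\ref{lem:stable} with $\eta=8\delta$. Since $K\delta^\theta=1$, we get
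\begin{equation}\label{eq:wsum}
\sum_{|u|=k}\big(w(u)\lambda^k\big)^\theta\le2^{k_0}\lambda^{-\theta}e^{16}=\Ot(1)\qquad(k\le K).
\end{equation}

\emph{Step 2: a context tree.} For $x\in\X$, let $k(x)$ be the least $k\ge k_0$ with $n\,w(x|_k)\lambda^k\le1$. Since $w\le1$, we have $k(x)\le K$. The words $x|_{k(x)}$ form a set $S$ whose cylinders partition $\X$. Each word of $S$ longer than $k_0$ is a one-symbol extension of a word $u$ with $n\,w(u)\lambda^{|u|}>1$. By \eqref{eq:wsum},
\[
|S|\le2^{k_0}+2\sum_{k<K}\sum_{|u|=k}\big(n\,w(u)\lambda^k\big)^\theta=\Ot(n^\theta).
\]

\emph{Step 3: discretization.} Put $\gamma(x)=L\lambda^{k(x)}\le\delta$. Partition $\mathcal C$ according to the numbers $\lfloor f(u0^\infty)/(L\lambda^{|u|})\rfloor$ for $u\in S$. There are $e^{O(|S|\log n)}$ parts. Two experts in the same part differ by at most $3\gamma(x)$ at each $x$. Fix a part $\mathcal C'$ and a member $g$. Smooth $g$ in the manner of \citet{wu22} and \citet{liu24}, but by an amount that depends on the context:
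\[
\tilde g(a\mid x)=\frac{g(a\mid x)+3\gamma(x)}{1+6\gamma(x)} .
\]
Every $f\in\mathcal C'$ satisfies $f(a\mid x)\le(1+6\gamma(x))\,\tilde g(a\mid x)$. Therefore
\begin{equation}\label{eq:moment}
\sum_y\sup_{f\in\mathcal C'}P_f(y)\le\E_{y\sim P_{\tilde g}}\exp\Big(6\sum_{t=1}^n\gamma(x_t)\Big).
\end{equation}
We have $\tilde g(a\mid x)\le\min\{1,h(a\mid x)+7\delta\}$, so $P_{\tilde g}(u\mid x)\le w(u)$ for all $u$ and $x$. Hence for $t>K$,
\[
\E\big[\gamma(x_t)\mid y_{1:t-K-1}\big]\le\sum_{u\in S}w(u)L\lambda^{|u|}\le L|S|/n .
\]
Let $\xi_t=6K\gamma(x_t)\in[0,6]$, so that $e^{\xi_t}\le1+e^6\xi_t$. The variables $\xi_{t-K},\xi_{t-2K},\dots$ are determined by $y_{1:t-K-1}$. Conditioning successively, for each residue $i$ modulo $K$ we obtain
\[
\E\exp\Big(\sum_{t\equiv i}\xi_t\Big)\le e^6\big(1+6e^6KL|S|/n\big)^{n/K}\le\exp\big(6+6e^6L|S|\big).
\]
By H\"older's inequality over the $K$ residues, the right side of \eqref{eq:moment} obeys the same bound. So $\Reg(\mathcal C')=O(|S|)$ and $\Reg(\mathcal C)=O(|S|\log n)=\Ot(n^\theta)$.
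\end{proof}

\subsection{Experts Away from the Boundary}

The remaining experts take values in $[\delta,1-\delta]$, and $1/\delta=\Ot(1)$. We chain over context lengths, much as in \citet{cbl99} and \citet{wu18}.

\begin{lemma}\label{lem:interior}
$\Red(\F^{\rm in})\le\Ot(n^{\frac{p}{p+2}})$ and $\Reg(\F^{\rm in})\le\Ot(n^{\frac{p}{p+2}}+n^{\frac{p-1}{p}})$.
\end{lemma}
\begin{proof}
Let $\gamma_j=L\lambda^j$, $k=\lfloor\frac{p}{p+2}\log_2n\rfloor$ and $J=\lceil\log_2n\rceil$. Both $2^k$ and $n\gamma_k^2$ have order $n^{p/(p+2)}$. Partition $\F^{\rm in}$ according to $\lfloor f(u0^\infty)/\gamma_k\rfloor$ for $|u|=k$. This gives $e^{O(2^k\log n)}$ cells of diameter at most $3\gamma_k$. Fix a cell and a member $h$. For $f$ in the cell, bounding KL divergence by $\chi^2$ divergence in each round gives $\KL(P_f\|P_h)\le18n\gamma_k^2/\delta$. This proves the first claim.

For the second, let $D=f-h$ and $\zeta_t=\frac{y_t}{h(x_t)}-\frac{1-y_t}{1-h(x_t)}$. Under $P_h$ the $\zeta_t$ are martingale differences bounded by $1/\delta$, and
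\[
\frac{P_f(y)}{P_h(y)}=\prod_t\big(1+\zeta_tD(x_t)\big)\le\exp\Big(\sum_t\zeta_tD(x_t)\Big).
\]
Let $D_j(x)=D(x|_j0^\infty)$. Then $|D_k|\le3\gamma_k$, $|D_j-D_{j-1}|\le2\gamma_{j-1}$ and $|D-D_J|\le2\gamma_J$. So, uniformly over the cell,
\[
\sum_t\zeta_tD(x_t)\le\frac{2n\gamma_J}{\delta}+\sum_{j=k}^J3\gamma_{j-1}X_j,\qquad
X_j=\sum_{|u|=j}\Big|\sum_t\zeta_t\ind\{x_t\in[u]\}\Big| .
\]
Each $X_j$ is the maximum of $2^{2^j}$ martingales with increments bounded by $1/\delta$. Hoeffding's lemma gives $\log\E e^{sX_j}\le2^j+ns^2/(2\delta^2)$ for $s>0$. The function $s\mapsto s^{-1}\log\E e^{sX_j}$ is nondecreasing. Evaluating it at $s+\delta\sqrt{2^j/n}$ yields
\[
\log\E e^{sX_j}\le2s\sqrt{n2^j}/\delta+ns^2/\delta^2 .
\]
The Shtarkov sum of the cell is $\E_{P_h}\sup_fP_f/P_h$. By H\"older's inequality with $J-k+1$ equal exponents, its logarithm is at most
\[
\Ot\Big(n\gamma_J+n\gamma_k^2+\max_{k\le j\le J}\gamma_j\sqrt{n2^j}\Big).
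\]
The maximum is attained at $j=k$ or $j=J$, where the term has order $n^{p/(p+2)}$ or $n^{(p-1)/p}$ respectively. Finally, $n\gamma_J=O(n^{(p-1)/p})$.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:boundary} and~\ref{lem:interior}, since $\F_L=\F^{\rm bd}\cup\F^{\rm in}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

As in \citet{bfr20}, we hide one bit in each of many contexts where a one is rare. The new task is to make the source visit those contexts by itself. We use the following counting device.

\begin{lemma}\label{lem:witness}
Let $S$ be finite, and let $(P_\sigma)_{\sigma\in\{0,1\}^S}$ be distributions on $\{0,1\}^n$. Suppose that for each $i\in S$ there is an event $E_i$ with $P_\sigma(E_i)=0$ whenever $\sigma_i=0$, and $P_\sigma(E_i)\ge\frac12$ whenever $\sigma_i=1$. Then $I(\sigma;y)\ge\frac{\log2}{4}|S|$ for uniform $\sigma$.
\end{lemma}
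\begin{proof}
The event $E_i$ has probability at least $\frac14$ and reveals that $\sigma_i=1$. So $I(\sigma_i;y)\ge\frac14\log2$. The bits are independent, hence $I(\sigma;y)\ge\sum_iI(\sigma_i;y)$.
\end{proof}

To check the hypothesis we cut the rounds into $\lfloor n/T\rfloor\ge n/(2T)$ windows of length $T\le n$. If something happens in each window with conditional probability at least $2T/n$ given the earlier outcomes, then it happens at least once with probability at least $1-e^{-1}\ge\frac12$.

\subsection{The Renewal Construction}

We show that $\Red(\F_L)\ge\Omt(n^\theta)$. Take $q^*_k$, $a_k$ and $\rho_m$ from Lemma~\ref{lem:recursion}, and let $K=\lceil p\log_2n\rceil$.

\emph{Truncating the runs.} Let $m$ be the least integer with $\rho_m^\theta\le1/(2K)$. All $\rho_k$ are positive, so $m\to\infty$ with $n$, and we may assume $L\lambda^m\le\frac12$. Minimality gives $\lambda^{m-1}\ge\rho_{m-1}>(2K)^{-1/\theta}$, so $m=O(\log K)$. Also $q^*_{m-1}\ge\min\{\frac13,L\lambda^{m-1}\}$, and $a_k=\lambda\rho_k(1-q_k^*)$. Therefore
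\begin{equation}\label{eq:trunc}
\rho_m\ge\Omt(1),\qquad \tfrac12\lambda\rho_m\le a_k\le\lambda\quad(k<m),\qquad 1-\frac1{2K}\le\sum_{k<m}a_k^\theta\le1 .
\end{equation}
Set
\[
T=(K+1)m+2,\qquad \tau=\frac{8T}{L\lambda^2\rho_m^2\,n}.
\]
Then $\tau=\Ot(1/n)$, and $1/n\le\tau<1$ for large $n$.

\emph{Choosing the contexts.} For a sequence $\kappa=(k_1,\dots,k_j)$ with entries in $\{0,\dots,m-1\}$, write $a(\kappa)=\prod_ia_{k_i}$. Let $S$ be the set of $\kappa$ with $a(\kappa)\le\tau<a(k_1,\dots,k_{j-1})$. No element of $S$ is a prefix of another. Since $\lambda^K\le\tau$, every element has length at most $K$, and every sequence of length $K$ has a prefix in $S$. By \eqref{eq:trunc},
\[
|S|\,\tau^\theta\ge\sum_{\kappa\in S}a(\kappa)^\theta\ge\Big(\sum_{k<m}a_k^\theta\Big)^K\ge\frac12 .
\]
So $|S|\ge\Omt(n^\theta)$. Each $\kappa\in S$ also satisfies $a(\kappa)\ge\frac12\lambda\rho_m\tau$. Associate with $\kappa$ the word
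\[
u_\kappa=1^m\,01^{k_1}\,01^{k_2}\cdots01^{k_j}\,0,\qquad |u_\kappa|=m+1+\sum_i(k_i+1)\le T-1 .
\]
The cylinders $[u_\kappa]$, $\kappa\in S$, are disjoint subsets of $[1^m]$.

\emph{The experts.} For $\sigma\in\{0,1\}^S$ define
\[
f_\sigma(x)=\begin{cases}
q_k^*&\text{if }x\in[1^k0]\text{ with }k<m,\\
\sigma_\kappa L\lambda^{|u_\kappa|}&\text{if }x\in[u_\kappa]\text{ with }\kappa\in S,\\
0&\text{elsewhere on }[1^m].
\end{cases}
\]
All values lie in $[0,\frac12]$. To see that $f_\sigma\in\F_L$, let $\cp(x,x')=k$. If $x$ and $x'$ lie in the same one of the cylinders $[1^i0]$ ($i<m$) or $[u_\kappa]$, their values agree. Otherwise, any of these cylinders that contains $x$ or $x'$ is defined by a word of length greater than $k$. Both values then lie in $[0,L\lambda^k]$, because $q_i^*\le L\lambda^i$.

\emph{Detecting the bits.} Let $E_\kappa$ be the event that $x_t\in[u_\kappa]$ and $y_t=1$ for some $t\le n$. It has probability zero if $\sigma_\kappa=0$. Suppose that $\sigma_\kappa=1$. From any context, the source emits a zero with probability at least $\frac12$. It then emits, in time order, $1^{k_j}0,\dots,1^{k_1}0,1^m$ with probability
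\[
\prod_i\big(a_{k_i}\lambda^{-k_i-1}\big)\cdot\rho_m\lambda^{-m}=a(\kappa)\,\rho_m\,\lambda^{1-|u_\kappa|}.
\]
This probability does not depend on $\sigma$, since every context used starts with fewer than $m$ ones. The context now lies in $[u_\kappa]$, and a one follows with probability $L\lambda^{|u_\kappa|}$. So each window of length $T$ produces $E_\kappa$ with conditional probability at least
\[
\tfrac12L\lambda\rho_m\,a(\kappa)\ge\tfrac14L\lambda^2\rho_m^2\,\tau=2T/n .
\]
Lemma~\ref{lem:witness} gives $\Red(\F_L)\ge\frac{\log2}{4}|S|\ge\Omt(n^\theta)$.

\subsection{Perturbations of the Fair Coin}

It remains to obtain the two terms that do not involve $\theta_L$. For an integer $k$, let $\gamma=L\lambda^k$. For $\sigma\in\{\pm1\}^{\{0,1\}^k}$, let $f_\sigma=\frac12(1+\gamma\sigma_u)$ on $[u]$. Below, $k$ has order $\log n$, so we may assume $\gamma\le\frac12$ and $\gamma k\le1$. Then $f_\sigma\in\F_L$. Write $u_t=x_t|_k$ and $M_u(t)=\sum_{s<t}(2y_s-1)\ind\{u_s=u\}$.

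\emph{Redundancy.} Take $k=\lceil\frac{p}{p+2}\log_2n\rceil$, so that $n\gamma^22^{-k}\le L^2$, and draw $\sigma$ uniformly. The likelihood factorizes over $u$. Before round $t$, the posterior log odds of $\sigma_u$ equal $\omega=M_u(t)\log\frac{1+\gamma}{1-\gamma}$. The posterior variance of $\sigma_u$ is $\cosh^{-2}(\omega/2)\ge e^{-|\omega|}\ge e^{-3\gamma|M_u(t)|}$. By the chain rule and the inequalities of Pinsker and Jensen,
\[
I(\sigma;y)\ge\frac{\gamma^2}{2}\sum_t\E\,\mathrm{Var}(\sigma_{u_t}\mid y_{1:t-1})\ge\frac{\gamma^2}{2}\sum_{t>k}\exp\big(-3\gamma\,\E|M_{u_t}(t)|\big).
\]
Let $t>k$. Given $\sigma$ and $y_{1:t-k-1}$, each value of $u_t$ has probability at most $(\frac{1+\gamma}2)^k\le e2^{-k}$. Hence
\[
\E|M_{u_t}(t)|\le k+e2^{-k}\sum_u\E|M_u(t-k)| .
\]
Let $N_u(s)$ count the visits to $[u]$ before round $s$. Given $\sigma$, the process $M_u(s)-\gamma\sigma_uN_u(s)$ is a martingale, and its second moment is at most the mean of $N_u(s)$. Since $\sum_uN_u(s)\le n$, Cauchy--Schwarz gives $\sum_u\E|M_u(s)|\le\gamma n+\sqrt{n2^k}$. Thus $\gamma\,\E|M_{u_t}(t)|\le1+e(L^2+L)$, and
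\[
\Red(\F_L)\ge\Omega(n\gamma^2)=\Omega(n^{\frac{p}{p+2}}).
\]

\emph{Regret.} Take $k=\lceil\log_2(2n)\rceil$ and let $y$ be uniform. If $s<t$ and $t>k$, then $u_s=u_t$ with probability $2^{-k}$, because each of $y_{t-k},\dots,y_{t-1}$ must repeat a symbol that is already determined. So for each $t>k$, the word $u_t$ occurs in no other round with probability at least $\frac12$. This gives $\E\sum_u|M_u(n+1)|\ge(n-k)/2$. By Jensen's inequality, and $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$,
\[
\Reg(\F_L)\ge\E\max_\sigma\log\big(2^nP_{f_\sigma}(y)\big)\ge\gamma\,\frac{n-k}{2}-n\gamma^2\ge\Omega(n^{\frac{p-1}{p}}).
\]
Since $\Reg\ge\Red$, the three bounds together prove Theorem~\ref{thm:lower}. \qed

\section{Discussion}\label{sec:discussion}

For Lipschitz experts of the past, the exponent $\frac{p}{p+1}$ can be lowered to $r_L$ and no further. The gain is positive for every $L$, and has order $L^{-p}$ for large $L$. It arises because an expert's predictions determine which contexts it is likely to see, and covers of the predictions do not record this.

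We have not determined the logarithmic factors. We also do not know the exact exponent for the classes $\G_L$ on the cube, for which Proposition~\ref{prop:cube} gives only upper and lower bounds. The proof of Lemma~\ref{lem:extremal} uses the fact that each cap depends only on the length of a match, and this fails for distances on the cube.

\appendix

\section{Proof of Proposition~\ref{prop:theta}}\label{app:theta}

Write $\theta_\infty=\frac{p}{p+1}$. Lemma~\ref{lem:recursion} relies only on part (i), so we may use it in part (iii).

(i) Parametrize $q_k=\eps_ks_k$, with $s$ in the compact set $[0,1]^{\mathbb N}$. Since $a_k(q)\le\lambda^{k+1}$, the series in \eqref{eq:Phi} converges uniformly for $\theta$ bounded away from zero. So the maximum is attained, and $\Phi_L(\theta)$ is continuous in $(L,\theta)$. Since $a_k(q)\le\lambda$,
\begin{equation}\label{eq:decrease}
0<\Phi_L(\theta')\le\lambda^{\theta'-\theta}\,\Phi_L(\theta)\qquad(\theta<\theta').
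\end{equation}
Thus $\Phi_L$ is strictly decreasing. Choosing $q$ with all $a_k(q)>0$ shows that $\Phi_L(\theta)\to\infty$ as $\theta\to0$. It remains to prove that $\Phi_L(\theta_\infty)<1$.

For feasible $q$, let $\pi_k=q_0\cdots q_{k-1}(1-q_k)$ and $t_k=2^{k+1}\pi_k$. Since $q_k\to0$, we have $\sum_k\pi_k=1$. Since $\lambda^{\theta_\infty}=2^{-(1-\theta_\infty)}$, we have $a_k(q)^{\theta_\infty}=2^{-k-1}t_k^{\theta_\infty}$. Therefore
\[
1-\sum_ka_k(q)^{\theta_\infty}=\sum_k2^{-k-1}\chi(t_k),\qquad\chi(t)=\theta_\infty t+1-\theta_\infty-t^{\theta_\infty}.
\]
The function $\chi$ is convex and nonnegative, and vanishes only at $1$. Let $j$ be the least index with $\eps_j\le\frac14$. Then $\pi_{j+1}\le\pi_j/3$, so $t_{j+1}\le\frac23t_j$. One of $t_j,t_{j+1}$ must lie outside $(\frac45,\frac65)$. Hence, for some $c_p>0$ depending only on $p$,
\begin{equation}\label{eq:gap}
\Phi_L(\theta_\infty)\le1-c_p2^{-j}.
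\end{equation}

(ii) Let $L\ge1$, and let $m$ be the number of indices with $\eps_k\ge\frac12$. Both $2^m$ and $2^j$ are $\Theta(L^p)$. Taking $q_k=\frac12$ for $k<m$ and $q_k=0$ otherwise gives $\Phi_L(\theta_\infty)\ge1-2^{-m}$. By \eqref{eq:decrease}, $\lambda^{\theta_\infty-\theta_L}\ge1-2^{-m}$. So $\theta_\infty-\theta_L=O(L^{-p})$.

For $\theta\ge\theta_\infty/2$ and $0<a\le1$ we have $a^\theta\log(1/a)\le(4/\theta_\infty)\,a^{\theta_\infty/4}$. Together with $a_k(q)\le\lambda^{k+1}$, this shows that $\Phi_L$ is Lipschitz on $[\theta_\infty/2,\theta_\infty]$ with a constant depending only on $p$. For large $L$ the root $\theta_L$ lies in this interval, and \eqref{eq:gap} gives $\theta_\infty-\theta_L=\Omega(L^{-p})$.

(iii) The root is continuous in $L$, because $\Phi$ is continuous and strictly decreasing in $\theta$. For fixed $\theta>0$,
\[
\Phi_L(\theta)\le\lambda^\theta+L^\theta\sum_{k\ge1}\lambda^{\theta(k+1)},
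\]
which is less than $1$ for small $L$. So $\theta_L\to0$ as $L\to0$, while $\theta_L\to\theta_\infty$ as $L\to\infty$ by (ii).

Finally, let $L'>L$ and $\theta=\theta_L$, and put $v_k'=\Phi_{L'\lambda^k}(\theta)\ge v_k$. These numbers satisfy \eqref{eq:bellman} with the caps of $L'$. The proof of Lemma~\ref{lem:recursion} shows that $q\mapsto q^\theta v_{k+1}+(1-q)^\theta$ is strictly increasing on $[0,\frac13]$. So $v'_k>v_k$ once $L'\lambda^k\le\frac13$. Since each $q_k^*$ is positive, \eqref{eq:bellman} carries the strict inequality from index $k+1$ to index $k$. Hence $\Phi_{L'}(\theta_L)=v_0'>1$, and $\theta_{L'}>\theta_L$. \qed

\section{Proof of Proposition~\ref{prop:cube}}\label{app:cube}

If $\cp(x,x')=k$, then $\|z(x)-z(x')\|_\infty\le2^{-\lfloor k/p\rfloor}\le2\lambda\cdot\lambda^k$. So $\G_L\subseteq\F_{2\lambda L}$, and the upper bound follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:theta}.

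For the lower bound, let
\[
\phi(z)=\min\big\{\tfrac12,\ 2^m(1-2^{-m}-z_1)_+\big\}.
\]
The binary digits of $z_1(x)$ are $x(1),x(p+1),x(2p+1),\dots$. If the first $m$ digits are ones, then $\phi(z(x))=0$. If one of the first $m-1$ digits is zero, or if the digits begin with $1^{m-1}00$, then $z_1(x)\le1-3\cdot2^{-m-1}$ and $\phi(z(x))=\frac12$.

For an integer $j\ge1$, let $S$ be the set of words
\[
u=1^{p(m-1)+1}\,0^{2p}\,s_10^p\,s_20^p\cdots s_j0^p,\qquad s_i\in\{0,1\}^{p(m-2)} .
\]
They have a common length $k=jp(m-1)+O(1)$. Put $\gamma=2^{-\lceil k/p\rceil}$. Each set $z([u])$ is a product of dyadic intervals of length at least $\gamma$. The last digit defining each interval is zero, so distinct intervals in the same coordinate are not adjacent. The sets $z([u])$, $u\in S$, are therefore at $\ell_\infty$ distance at least $\gamma$ from one another. For $\sigma\in\{0,1\}^S$ define
\[
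g_\sigma(\xi)=\max\Big\{\phi(\xi),\ \max_{u\in S}\sigma_u\big(\gamma-\mathrm{dist}_\infty(\xi,z([u]))\big)_+\Big\},\qquad\xi\in[0,1]^p .
\]
This function is $2^m$-Lipschitz, takes values in $[0,\frac12]$, and equals $\sigma_u\gamma$ on $z([u])$.

Start the source $g_\sigma\circ z$ from any context, and consider emitting the symbols of $u$ from oldest to newest. Each zero has probability at least $\frac12$. A one inside some $s_i$ is emitted from a context that contains $0^p$ within its first $p(m-1)$ symbols. A one in the leading run is emitted from a context that begins with $1^i0^{2p}$, where $i\le p(m-1)$. In both cases $\phi=\frac12$. So with probability at least $\sigma_u2^{-k}\gamma$, the source reaches $[u]$ in $k$ rounds and then emits a one.

Choose the largest $j$ with $2^{-k}\gamma\ge2(k+1)/n$. Then $2^k=\Tht(n^{p/(p+1)})$. Let $E_u$ be the event that a one follows a context in $[u]$. Lemma~\ref{lem:witness} applies with windows of length $k+1$, and gives
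\[
\Red(\G_L)\ge\tfrac{\log2}{4}\,2^{jp(m-2)}\ge\Omega\big(2^{k\frac{m-2}{m-1}}\big)\ge\Omt\big(n^{\frac{m-2}{m-1}\cdot\frac{p}{p+1}}\big).
\]
This is the claimed bound. \qed

\section{Proof of Proposition~\ref{prop:entropy}}\label{app:entropy}

(i) Let $k$ be the least integer with $L\lambda^k\le\gamma/2$. For each word $u$ with $|u|\le k$, record $f(u0^\infty)$ rounded to the nearest multiple of $\gamma$. The records at depth $k$ determine $f$ to within $\gamma$ everywhere. The record at the root has $O(1/\gamma)$ possible values. Given the record of its parent, a record at depth $j$ has $O(\lambda^{j-k})$ possible values. So the entropy of $\F_L$ in the supremum norm is at most
\[
O(\log(1/\gamma))+\sum_{j\le k}2^j\,O(1+k-j)=O(2^k)=O(\gamma^{-p}).
\]
Conversely, let $k$ be the largest integer with $L\lambda^k\ge3\gamma$. The $2^{2^k}$ functions that are constant on cylinders of length $k$, with values in $\{0,3\gamma\}$, belong to $\F_L$. If $n\ge2^k+k$, a de Bruijn sequence of outcomes visits all these cylinders. On that path no tree is $\gamma$-close to two of the functions.

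(ii) The upper bound follows from \eqref{eq:bfr} and the supremum-norm cover above. For the lower bound, let $k$ be the largest integer with $\lfloor n2^{-k}\rfloor L\lambda^k\ge1$, so that $2^k=\Theta(n^{p/(p+1)})$. Present each context $u0^\infty$ with $|u|=k$ at least $\lfloor n2^{-k}\rfloor$ times, and let $f_\sigma=\sigma_uL\lambda^k$ on $[u]$. Lemma~\ref{lem:witness}, with $E_u$ the event that a one is seen at $u0^\infty$, gives regret $\Omega(2^k)$.

(iii) The first inequality holds because $\F_L\subseteq\F_{L'}$. For $f\in\F_{L'}$ and $|u|=j$, the function $f_u(x)=f(ux)$ belongs to $\F_L$. Put $t'=\max\{t-j,1\}$. If $x_t\in[u]$, then $x_t=ux_{t'}$, and so $f(x_t)=f_u(x_{t'})$.

Let $V$ be a $d$-cover of $\F_L$ at scale $\gamma$. For each tuple $(v^u)_{|u|=j}$ of members of $V$, form the tree whose value in round $t$ is $v^u_{t'}(y_{1:t'-1})$, where $u=x_t|_j$. Given $f$ and $y$, choose each $v^u$ to cover $f_u$ on $y$. The resulting tree covers $f$ on $y$. Hence $\F_{L'}$ has a $d$-cover of size at most $|V|^{2^j}$. \qed

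\end{document}
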